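\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\transpose{{\rm T}}
\def\div{\operatorname{div}}
\def\eps{\varepsilon}
\def\wto{\rightharpoonup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Darcy's Law for Gaussian Processes]{Darcy's Law for Divergence- or Rotation-free Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what a divergence- or rotation-free Gaussian process learns from a continuous vector field that violates the constraint. The setting is that of Mat\'ern-type kernels, bounded Lipschitz domains and quasi-uniform data sites. Along subsequences, the predictive mean converges weakly to a projection of the field given by Darcy's law, with a permeability tensor that depends locally on the arrangement of the sites. Every bounded, symmetric, uniformly positive definite tensor field occurs. We compute the tensor for lattices. The limit is the Helmholtz projection on square and on symmetrically jittered grids, but in general not on rectangular or locally refined ones.
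\end{abstract}

\maketitle

\section{Introduction}

Gaussian processes with matrix-valued kernels are widely used to reconstruct velocity fields and magnetic fields from scattered measurements, see for example \cite{Wahlstrom,Berlinghieri}. With the kernels of Narcowich and Ward \cite{NW}, the reconstruction is exactly divergence- or rotation-free. Le Gia, Sloan and Wendland \cite{LSW} recently proved Sobolev error estimates for the predictive mean of such processes, building on \cite{Fuselier1,Fuselier2}; for further kernels see \cite{SDL}. As in the scalar theory \cite{Wynne}, they allow both the smoothness and the noise level to be misjudged. However, the target field has to satisfy the constraint.

Measured fields often do not. A planar slice of an incompressible flow, for example, is usually not divergence-free. One would hope that the predictive mean then recovers the divergence-free part of the field. For random sites and enough smoothing, learning theory supports this: regularized least squares converges to the orthogonal projection onto the closure of the native space, taken in $L_2$ of the sampling distribution \cite{SC}. This does not cover interpolation, nor the small smoothing parameters that give the best rates for exact data. Other work deals with violated constraints by changing the method, adding either a second kernel \cite{FW,Berlinghieri} or a penalty \cite{Doumeche}. We know of no earlier description of the limit of the constrained interpolant itself.

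The purpose of this paper is to classify all possible limits. Let $\cD\subseteq\R^d$ be a bounded Lipschitz domain, let the kernel be of Mat\'ern type with Sobolev order $\tau>d/2$, and let the sites be quasi-uniform with spacing $h\to0$. We allow any smoothing parameter $0\le\lambda=o(h^{-d})$. Consider the divergence-free case, with $\R^d\setminus\overline\cD$ connected. We show that, along a subsequence, there is a matrix field $A$ such that for every continuous $v$ the predictive mean converges weakly in $L_2$ to the solution $u$ of
\begin{equation}\label{darcy}
u=v-A\nabla p,\qquad \div u=0\ \text{ in }\cD,\qquad p=0\ \text{ on }\partial\cD .
\end{equation}
This is Darcy's law for flow through a porous medium with permeability $A$. The data sites play the role of the grains. We prove this in Theorem \ref{thm:darcy}, together with the versions for other topologies and for rotation-free kernels. In the same setting we obtain the following results.
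\begin{itemize}
\item The tensor $A$ depends only on the local arrangement of the sites, on $\tau$ and on the smoothing (Proposition \ref{prop:local}). The limit is the Helmholtz projection for all $v$ if and only if $A$ is a constant multiple of the identity (Lemma \ref{lem:ident}).
\item If $\lambda=O(h^{2\tau-d})$, the predictive mean converges in norm if and only if $v$ lies in the $L_2$-closure of the native space (Theorem \ref{thm:norm}).
\item For lattices, $A$ is an explicit lattice sum (Theorem \ref{thm:lattice}). For instance, take $v(x)=x$ on the unit disc, whose Helmholtz projection is zero. For $\tau=5/2$, its interpolants on grids of aspect ratio $2:1$ converge weakly to the saddle flow $c\,(x_1,-x_2)$ with $c\approx0.87$.
\item Every bounded, symmetric, uniformly positive definite $A$ arises from some quasi-uniform sites (Theorem \ref{thm:all}), whereas symmetrically jittered grids give the Helmholtz projection (Theorem \ref{thm:jitter}).
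\end{itemize}
These are limit theorems for a fixed kernel. We do not prove rates, and we do not treat sites that fail to be quasi-uniform.

Our approach is borrowed from homogenization theory. Darcy's law was derived from the Stokes equations for periodic obstacles by Tartar \cite{Tartar80} and Allaire \cite{Allaire}, and for random ones by Beliaev and Kozlov \cite{BK}. Lattice sums like ours appear in Hasimoto's work \cite{Hasimoto}. The idea of finding a local coefficient through a div-curl argument is due to Murat and Tartar \cite{MT,Tartar09}. Here the obstacles are points with no periodic or stationary structure, and the energy is a native space norm, which is in general nonlocal. The main new step is the reciprocity relation of Lemma \ref{lem:recip}.

\section{Gaussian Processes and Projections}

Throughout, $d\ge2$ and $\cD\subseteq\R^d$ is a bounded, connected Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\cD)^d$, and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The Fourier transform is unitary. Rotation-free means $\nabla\wedge v=(\partial_iv_j-\partial_jv_i)_{i,j}=0$.

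\subsection{Divergence- and Rotation-Free Kernels}
Let $\Pi(\omega)=I-\omega\omega^\transpose/|\omega|^2$ in the divergence-free case and $\Pi(\omega)=\omega\omega^\transpose/|\omega|^2$ in the rotation-free case. Let $\cL$ and $\cL^\perp$ be the differential operators with symbols $|\omega|^2\Pi(\omega)$ and $|\omega|^2(I-\Pi(\omega))$. In one order or the other, they are $-\Delta I+\nabla\nabla^\transpose$ and $-\nabla\nabla^\transpose$. Both map the function $-|x|^2$ to a positive multiple of $I$.

\begin{assumption}\label{ass:kernel}
The covariance kernel is $K(x-x')$, where
\[
K(x)=(2\pi)^{-d}\int_{\R^d}\varphi(\omega)\Pi(\omega)e^{ix\cdot\omega}\,d\omega .
\]
The function $\varphi$ is even, bounded, and continuous and positive on $\R^d\setminus\{0\}$. It satisfies $\varphi(\omega)\ge c|\omega|^2$ for $|\omega|\le1$ and, for some $\tau>d/2$,
\[
|\omega|^{2\tau}\varphi(\omega)\to1\qquad\text{as }|\omega|\to\infty .
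\]
\end{assumption}

Up to a constant factor, this includes the kernels $K=\cL\Phi$ of \cite{LSW} for every Mat\'ern function $\Phi$ of Sobolev order $\tau+1$ and any length scale. We require a limit at infinity, where \cite{LSW} only needs two-sided bounds. The native space $\cH$ consists of all $u\in L_2(\R^d)^d$ with $\widehat u=\Pi\widehat u$ and
\[
\|u\|_\cH^2=\int_{\R^d}\frac{|\widehat u(\omega)|^2}{\varphi(\omega)}\,d\omega<\infty .
\]
It embeds continuously into $H^\tau(\R^d)^d$, and $\langle u,K(\cdot-x)a\rangle_\cH=a\cdot u(x)$.

Given sites $X=\{x_j\}$, data $Y=(y_j)$ and $\lambda\ge0$, the predictive mean of the centered process is
\begin{equation}\label{mean}
m=\sum_jK(\cdot-x_j)c_j,\qquad (K(X,X)+\lambda I)\,c=Y .
\end{equation}
Here $\lambda$ is the assumed noise variance, and $\lambda=0$ gives the interpolant.

\subsection{Weighted Projections}
Let $Z$ be the closure of $\cH|\cD$ in $L_2(\cD)^d$. Since $\cH$ is dense in the range of the Fourier multiplier $\Pi$ on $L_2(\R^d)^d$, the space $Z$ contains the restriction of every element of that range. Its orthogonal complement $Z^\perp$ consists of those $w$ whose extension by zero is annihilated by $\Pi$. In particular, $(\cL^\perp\eta)a\in Z^\perp$ for $\eta\in C_c^\infty(\cD)$ and $a\in\R^d$.

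\begin{definition}
Let $\cA$ be the set of measurable, symmetric matrix fields $A$ on $\cD$ with $cI\le A\le CI$ almost everywhere, for some $c,C>0$. For $A\in\cA$, let $P_A$ be the projection onto $Z$ that is orthogonal for the inner product $(A^{-1}\cdot,\cdot)$. Thus $P_Av$ is characterized by
\[
P_Av\in Z,\qquad A^{-1}(v-P_Av)\in Z^\perp .
\]
We call $P_I$ the \emph{Helmholtz projection}.
\end{definition}

In the divergence-free case with $\R^d\setminus\overline\cD$ connected, $Z^\perp=\nabla H_0^1(\cD)$, so that $P_Av$ solves \eqref{darcy}. In the rotation-free case, $Z=\nabla H^1(\cD)$, and $P_A$ is given by a Neumann problem with coefficient $A^{-1}$.

\begin{lemma}\label{lem:ident}
For $A,A'\in\cA$, we have $P_A=P_{A'}$ if and only if $A'$ is a constant multiple of $A$.
\end{lemma}
\begin{proof}
Sufficiency is clear. If $P_A=P_{A'}$, comparing null spaces shows that $N=A'^{-1}A$ maps $Z^\perp$ into itself. Hence $N^\transpose$ maps $Z$ into itself. One of these two spaces consists of rotation-free fields and contains $\nabla C_c^\infty(\cD)$. Thus, for $L=N$ or $L=N^\transpose$, we have $\nabla\wedge(L\nabla p)=0$ for all $p\in C_c^\infty(\cD)$, and then for all smooth $p$. The choices $p=a\cdot x$ and $p=(a\cdot x)^2$ give $\nabla\wedge(La)=0$ and $a\wedge La=0$ for all $a\in\R^d$. By the second identity, $L=\ell I$ with a scalar function $\ell$. By the first, $\nabla\ell=0$.
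\end{proof}

\subsection{Data Sites and Sampling Inequalities}
As usual, $h_{X,\cD}$ denotes the fill distance and $q_X$ the separation radius.

\begin{assumption}\label{ass:sites}
We are given finite sets $X_n\subseteq\cD$ and numbers $h_n\to0$ with $h_{X_n,\cD}\le\gamma h_n$ and $q_{X_n}\ge h_n/\gamma$ for a fixed $\gamma$. The smoothing parameters $\lambda_n\ge0$ satisfy
\[
\eps_n:=h_n^{2\tau}+\lambda_nh_n^d\to0,\qquad
\theta_n:=\lambda_nh_n^d/\eps_n\to\theta\in[0,1].
\]
\end{assumption}

The last convergence can always be arranged by taking a subsequence. Note that $1-\theta_n=h_n^{2\tau}/\eps_n$. Interpolation has $\theta=0$, a fixed noise variance has $\theta=1$, and $\theta<1$ means $\lambda_n=O(h_n^{2\tau-d})$.

Both assumptions are in force from now on. We take $n$ large and often omit it as an index. Constants may depend on $\cD$, $K$ and $\gamma$. For values $y_j$ at the sites, we set $\|y\|_n^2=h^d\sum_j|y_j|^2$, and we use the same notation for continuous functions.

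\begin{lemma}\label{lem:sampling}
Fix $\kappa\in(d/(2\tau),1)$. For $u\in H^\tau(\cD)^d$ and $v\in C(\overline\cD)^d$,
\begin{align}
\|u\|&\le C\big(h^\tau\|u\|_{H^\tau(\cD)}+\|u\|_n\big),\label{s1}\\
\|u\|_n&\le C\|u\|^{1-\kappa}\big(\|u\|+h^\tau\|u\|_{H^\tau(\cD)}\big)^\kappa,\label{s2}\\
\limsup_{n\to\infty}\|v\|_n&\le C\|v\|.\label{s3}
\end{align}
\end{lemma}
\begin{proof}
The first bound is the sampling inequality of \cite{ALT}, see \cite[Theorem 3.13]{LSW}. For the second, extend $u$ to $\R^d$ by an operator that is bounded on both $L_2$ and $H^\tau$. The scaled Sobolev inequality on the disjoint balls $B(x_j,h/\gamma)$ gives $\|u\|_n\le C(\|u\|_{L_2}+h^{\kappa\tau}\|u\|_{H^{\kappa\tau}})$, and we interpolate the last norm. For smooth $v$, \eqref{s3} follows from \eqref{s2}. It extends to continuous $v$ because $\|v\|_n\le C\|v\|_{L_\infty}$.
\end{proof}

\begin{lemma}\label{lem:product}
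Let $\nu_n=h^d\sum_jw_j\delta_{x_j}$, where the $w_j\in\R^d$ depend on $n$ and $\|w\|_n$ is bounded. Suppose that $\nu_n$ converges weakly as a measure on $\overline\cD$.
\begin{enumerate}
\item The limit has a density $g\in L_2(\cD)^d$ with $\|g\|\le C\limsup\|w\|_n$.
\item If $u_n\to u$ in $L_2(\cD)^d$ and $h_n^\tau\|u_n\|_{H^\tau(\cD)}$ is bounded, then $\langle\nu_n,u_n\rangle\to(g,u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|\langle\nu_n,f\rangle|\le\|w\|_n\|f\|_n$, so the first part follows from \eqref{s3}. For the second, let $f$ be smooth with $\|u-f\|\le\delta\le1$. Then $\langle\nu_n,f\rangle\to(g,f)$, and \eqref{s2} gives $\limsup\|u_n-f\|_n\le C\delta^{1-\kappa}$. Now let $\delta\to0$.
\end{proof}

\section{The Predictive Mean for Arbitrary Data}

In this section, we show that the predictive mean has limits, and that these satisfy a pointwise symmetry relation.

\subsection{Stability}
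We rescale the coefficients in \eqref{mean} by setting
\[
w_j=\eps h^{-d}c_j,\qquad \nu=h^d\sum_jw_j\delta_{x_j}.
\]
The linear system and the reproducing property then read
\begin{align}
m(x_j)+\theta_nw_j&=y_j,\label{nodal}\\
\eps\langle m,u\rangle_\cH&=\langle\nu,u\rangle,\qquad u\in\cH .\label{weak}
\end{align}
Together they give
\begin{equation}\label{energy}
E:=\eps\|m\|_\cH^2+\theta_n\|w\|_n^2=h^d\sum_jw_j\cdot y_j=\eps\,Y^\transpose(K(X,X)+\lambda I)^{-1}Y .
\end{equation}
The next lemma is a form of the stability estimates in \cite{Fuselier2,LSW}.

\begin{lemma}\label{lem:stab}
For all data,
\begin{gather}
(1-\theta_n)\|w\|_n^2\le C\eps\|m\|_\cH^2,\qquad \|w\|_n^2\le CE,\label{coercive}\\
\|m\|+\|w\|_n+\eps^{1/2}\|m\|_\cH\le C\|y\|_n .\label{stable}
\end{gather}
If $y_j=v(x_j)$ with $v\in H^\tau(\cD)^d$, then
\begin{equation}\label{residual}
\|v-m\|\le C\big(h^\tau\|v\|_{H^\tau(\cD)}+E^{1/2}\big).
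\end{equation}
\end{lemma}
\begin{proof}
Choose a smooth $\eta$, supported in the open unit ball, such that $\beta=\cL\eta$ satisfies $\beta(0)=I$. Put $\psi=\sum_j\beta(\gamma(\cdot-x_j)/h)w_j$. The summands have disjoint supports, so $\psi(x_j)=w_j$ and $\|\psi\|_{H^s}\le Ch^{-s}\|w\|_n$ for integers $s\ge0$. By interpolation, this also holds for $s=\tau$. As $\psi$ has mean zero and support in a fixed bounded set, $|\widehat\psi(\omega)|\le C|\omega|\,\|w\|_n$. Hence $\psi\in\cH$ and $\|\psi\|_\cH\le Ch^{-\tau}\|w\|_n$. By \eqref{weak},
\[
\|w\|_n^2=\langle\nu,\psi\rangle\le C\eps h^{-\tau}\|m\|_\cH\|w\|_n .
\]
This is the first bound in \eqref{coercive}, and the second follows by adding $\theta_n\|w\|_n^2$. Since $E\le\|w\|_n\|y\|_n$, we obtain $\|w\|_n+E^{1/2}\le C\|y\|_n$. Finally, apply \eqref{s1} to $m$ and to $v-m$, using \eqref{nodal} and $h^{2\tau}\le\eps$.
\end{proof}

\subsection{Limit Operators}
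For $v\in C(\overline\cD)^d$, let $m_n$, $\nu_n$ and $E_n$ denote the above quantities for the data $y_j=v(x_j)$, $x_j\in X_n$.

\begin{proposition}\label{prop:limit}
There are a subsequence and bounded linear operators $M,S$ on $L_2(\cD)^d$ such that, for every $v\in C(\overline\cD)^d$,
\[
m_n\wto Mv\ \text{ in }L_2(\cD)^d,\qquad \nu_n\wto Sv\ \text{ as measures},\qquad E_n\to(v,Sv).
\]
The range of $M$ lies in $Z$, and $S$ has range $Z^\perp$ and is coercive on $Z^\perp$. The operator $B=(I-M)(S|Z^\perp)^{-1}$ satisfies $v-Mv=BSv$ for all $v\in L_2(\cD)^d$, and
\begin{equation}\label{Bbounds}
\|Bw\|\le C\|w\|,\qquad (Bw,w)\ge c\|w\|^2,\qquad w\in Z^\perp .
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{stable}, a diagonal subsequence gives the first two limits for a countable dense subset of $C(\overline\cD)^d$, and then for all continuous $v$. The third follows from $E_n=\langle\nu_n,v\rangle$. By \eqref{stable}, \eqref{s3} and Lemma \ref{lem:product}, $M$ and $S$ extend boundedly to $L_2(\cD)^d$.

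Since $Z$ is weakly closed, $Mv\in Z$. For $u\in\cH$, \eqref{weak} and \eqref{stable} give $\langle\nu_n,u\rangle=O(\eps_n^{1/2})$, so $Sv\in Z^\perp$. Passing to the limit in \eqref{coercive} and \eqref{residual} yields
\begin{equation}\label{key}
\|v-Mv\|^2+\|Sv\|^2\le C(v,Sv)=C(v-Mv,Sv)
\end{equation}
for smooth $v$, and by density for all $v$. If $v\in Z^\perp$, then $\|v\|\le\|v-Mv\|$. Thus $S$ is coercive, and hence invertible, on $Z^\perp$. Moreover, \eqref{key} implies $\|v-Mv\|\le C\|Sv\|$, so $v-Mv$ depends only on $Sv$. This proves $v-Mv=BSv$, and \eqref{Bbounds} now follows from \eqref{key}.
\end{proof}

\subsection{Reciprocity}
We compare our problem with a second one, marked by primes. It has the same $\Pi$, $\tau$, $h_n$ and $\lambda_n$, but it may have another domain, another kernel and other sites. We pass to a subsequence along which Proposition \ref{prop:limit} holds for both.

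\begin{lemma}\label{lem:recip}
Let $U\subseteq\cD\cap\cD'$ be open. Suppose that $X_n'\cap U=(X_n-t_n)\cap U$ for large $n$, where $t_n\to0$. Then, for all $w\in Z^\perp$ and $w'\in Z'^\perp$,
\[
Bw\cdot w'=w\cdot B'w'\qquad\text{almost everywhere in }U.
\]
\end{lemma}
\begin{proof}
Let $\chi\in C_c^\infty(U)$ be real, and let $v,v'$ be continuous fields on $\overline\cD$, $\overline{\cD'}$. By density and Proposition \ref{prop:limit}, it suffices to prove
\begin{equation}\label{sym}
\int\chi\,(v-Mv)\cdot S'v'=\int\chi\,Sv\cdot(v'-M'v').
\end{equation}
Translating $m_n$, $\nu_n$ and $v$ by $t_n$ preserves \eqref{nodal} and \eqref{weak}. It changes neither their local weak limits nor any limit in $L_{2,\rm loc}(\R^d)$ below. We therefore write the proof for $t_n=0$.

Put $f_n=\eps^{1/2}m_n$ and $f_n'=\eps^{1/2}m_n'$. By \eqref{stable}, these sequences are bounded in $H^\tau(\R^d)^d$, while $\chi f_n$ and $\chi f_n'$ tend to zero in $L_2$. We write $\langle f,g\rangle_\tau=\int\langle\omega\rangle^{2\tau}\widehat f\cdot\overline{\widehat g}\,d\omega$.

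First, we split $\chi m_n$ into a field from the native space and a compact remainder. Let $Q$ be the Fourier multiplier $1_{\{|\omega|\ge1\}}\Pi(\omega)$, and set
\[
g_n=Q(\chi m_n)\in\cH',\qquad b_n=(I-Q)(\chi m_n).
\]
Because $m_n$ satisfies the constraint, we have $\div(\chi m_n)=\nabla\chi\cdot m_n$ or $\nabla\wedge(\chi m_n)=\nabla\chi\wedge m_n$, respectively. These are bounded in $L_2$, and so is $|\omega|(I-\Pi)\widehat{\chi m_n}$. Hence $b_n$ is bounded in $H^1(\R^d)^d$. By Rellich's theorem, it converges to $(I-Q)(\chi Mv)$ in $L_{2,\rm loc}$. Also, $h^\tau\|b_n\|_{H^\tau}\le C\|f_n\|_{H^\tau}\le C$. Lemma \ref{lem:product} applies, and since $S'v'$ is orthogonal to the range of $Q$, we obtain
\[
\langle\nu_n',b_n\rangle\to\int\chi\,Mv\cdot S'v' .
\]

Next, \eqref{weak} for the second problem and $\Pi\widehat{f_n'}=\widehat{f_n'}$ give
\[
\langle\nu_n',g_n\rangle=\int_{|\omega|\ge1}\frac{\widehat{\chi f_n}\cdot\overline{\widehat{f_n'}}}{\varphi'}\,d\omega=\langle\chi f_n,f_n'\rangle_\tau+o(1).
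\]
For the last step, note that $1_{\{|\omega|\ge1\}}/\varphi'-\langle\omega\rangle^{2\tau}$ is locally bounded and is $o(\langle\omega\rangle^{2\tau})$ at infinity. High frequencies thus contribute uniformly little, and bounded frequencies contribute $o(1)$ since $\chi f_n\to0$ in $L_2$.

On the other hand, the two problems have the same sites in $U$, so \eqref{nodal} gives
\[
\langle\nu_n',\chi m_n\rangle=\langle\nu_n',\chi v\rangle-\theta_nh^d\sum_j\chi(x_j)\,w_j\cdot w_j' .
\]
Combining the last three displays, we find
\begin{equation}\label{localenergy}
\langle\chi f_n,f_n'\rangle_\tau+\theta_nh^d\sum_j\chi(x_j)\,w_j\cdot w_j'\to\int\chi\,(v-Mv)\cdot S'v' .
\end{equation}
The same holds with the two problems interchanged. Thus \eqref{sym} follows once we show that $\Gamma(f_n,f_n')\to0$, where $\Gamma(f,f')=\langle\chi f,f'\rangle_\tau-\langle f,\chi f'\rangle_\tau$.

In terms of $\langle\xi\rangle^\tau\widehat f(\xi)$ and $\langle\omega\rangle^\tau\widehat{f'}(\omega)$, the form $\Gamma$ has the integral kernel
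\[
(2\pi)^{-d/2}\Big(\frac{\langle\omega\rangle^\tau}{\langle\xi\rangle^\tau}-\frac{\langle\xi\rangle^\tau}{\langle\omega\rangle^\tau}\Big)\widehat\chi(\omega-\xi)
=O\big(\langle\omega\rangle^{-1}\langle\omega-\xi\rangle^{-d-1}\big).
\]
The bound follows from the mean value theorem if $|\omega-\xi|\le\langle\omega\rangle/2$, and from Peetre's inequality otherwise. The part $|\omega|\le R$ of this kernel is Hilbert--Schmidt, and the rest has operator norm $O(1/R)$ by Young's inequality. Hence $\Gamma$ is a compact form on $H^\tau$. Along any subsequence with weak limits $f,f'$, it follows that $\Gamma(f_n,f_n')\to\Gamma(f,f')$. This value is zero because $\chi f=\chi f'=0$.
\end{proof}

\section{Convergence Analysis}

\subsection{Convergence of the Predictive Mean for General Sites}
We can now prove the main result.

\begin{theorem}[Darcy's Law]\label{thm:darcy}
Let Assumptions \ref{ass:kernel} and \ref{ass:sites} hold. Then there are a subsequence and a tensor field $A\in\cA$, with bounds depending only on $\cD$, $K$ and $\gamma$, such that the following holds for every $v\in C(\overline\cD)^d$.
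\begin{enumerate}
\item The predictive mean $m_n$ converges weakly in $L_2(\cD)^d$ to $P_Av$.
\item The rescaled coefficients $\nu_n$ converge weakly, as measures, to $A^{-1}(v-P_Av)$.
\item The data term of the marginal likelihood satisfies
\[
\eps_n\,Y^\transpose(K(X_n,X_n)+\lambda_nI)^{-1}Y\to\min_{u\in Z}\big(A^{-1}(v-u),v-u\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We use Lemma \ref{lem:recip} with the two problems equal. Let $U$ be open with compact closure in $\cD$. Choose $\eta\in C_c^\infty(\cD)$ with $\cL^\perp\eta=I$ on $U$, and put $w_a=(\cL^\perp\eta)a\in Z^\perp$. Define a matrix field $A$ on $U$ by $Aa=Bw_a$. The lemma gives
\[
Bw\cdot a=w\cdot Aa\quad\text{in }U,\qquad w\in Z^\perp,\ a\in\R^d .
\]
Taking $w=w_b$ shows that $A$ is symmetric. Therefore $Bw=Aw$ in $U$ for all $w\in Z^\perp$. This identity also shows that the definitions for different $U$ agree. We obtain a symmetric $A\in L_{2,\rm loc}(\cD)$ with $Bw=Aw$.

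Given $a\in\R^d$, there is a unit vector $\xi$ with $\Pi(\xi)a=0$. For $\chi\in C_c^\infty(\cD)$, the fields
\begin{equation}\label{osc}
z_t=t^{-2}\cL^\perp\big(\chi\cos(t\xi\cdot x)\big)a=\chi\cos(t\xi\cdot x)\,a+O(1/t)
\end{equation}
lie in $Z^\perp$ and have support in that of $\chi$. Insert them into \eqref{Bbounds} and let $t\to\infty$. By the Riemann--Lebesgue lemma,
\[
\int\chi^2|Aa|^2\le C^2|a|^2\int\chi^2,\qquad \int\chi^2Aa\cdot a\ge c|a|^2\int\chi^2 .
\]
Hence $cI\le A\le CI$ almost everywhere.

We have shown that $v-Mv=ASv$ with $Mv\in Z$ and $Sv\in Z^\perp$. This means $Mv=P_Av$ and $Sv=A^{-1}(v-P_Av)$. The third statement follows from \eqref{energy} and $(v,Sv)=(v-Mv,Sv)$.
\end{proof}

If the conclusions of the theorem hold along a sequence, we say that the sequence has \emph{permeability} $A$. The tensor is unique, since $Aw=Bw$ for $w\in Z^\perp$. As $P_A$ fixes $Z$, the deviation $\|P_Av-P_Iv\|$ is at most $C\|v-P_Iv\|$. It is not removed by taking more data. Noise, in contrast, averages out, even for interpolation.

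\begin{corollary}[Noisy Data]
Let $\widetilde m_n$ be computed from the data $v(x_j)+e_j$, where the errors are centered and uncorrelated, with covariances at most $\sigma^2I$. Then
\[
\E\big[(\widetilde m_n-m_n,g)^2\big]\le C\sigma^2h_n^d\|g\|^2,\qquad g\in L_2(\cD)^d .
\]
In particular, $(\widetilde m_n,g)\to(P_Av,g)$ in mean square if the sequence has permeability $A$.
\end{corollary}
\begin{proof}
By \eqref{stable}, the linear functional $Y\mapsto(m,g)$ has Euclidean norm at most $Ch^{d/2}\|g\|$.
\end{proof}

\begin{proposition}[Locality]\label{prop:local}
Let two problems with the same $\Pi$, $\tau$, $h_n$ and $\lambda_n$ have permeabilities $A$ and $A'$. Let $R$ be orthogonal, let $t_n\to t$, and let $U\subseteq\cD'\cap R(\cD-t)$ be open. If $X_n'\cap U=R(X_n-t_n)\cap U$ for large $n$, then
\[
A'(x)=R\,A(t+R^\transpose x)\,R^\transpose\qquad\text{for almost all }x\in U.
\]
\end{proposition}
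\begin{proof}
Moving the first problem rigidly preserves both assumptions, so we may take $R=I$ and $t=0$. Lemma \ref{lem:recip} then gives $Aw\cdot w'=w\cdot A'w'$ in $U$. On any compact subset of $U$, we can choose $w$ and $w'$ to be arbitrary constants.
\end{proof}

In particular, the permeability depends neither on the domain nor on the length scale of the kernel. Next, we show that weak convergence cannot be improved for small smoothing parameters.

\begin{theorem}[Convergence in Norm]\label{thm:norm}
Let Assumptions \ref{ass:kernel} and \ref{ass:sites} hold, and let $v\in C(\overline\cD)^d$.
\begin{enumerate}
\item If $v\in Z$, then $\|m_n-v\|\to0$.
\item If $v\notin Z$ and $\theta<1$, then no subsequence of $(m_n)$ converges in $L_2(\cD)^d$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $v\in\cH$, then \eqref{weak} gives $E=\eps\langle m,v\rangle_\cH\le\eps^{1/2}E^{1/2}\|v\|_\cH$. Thus $E_n\to0$, and $m_n\to v$ by \eqref{residual}. For continuous $v\in Z$ and $u\in\cH$, linearity, \eqref{stable} and \eqref{s3} then give $\limsup\|m_n-v\|\le C\|v-u\|$. The right-hand side can be made arbitrarily small.

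Now let $\theta<1$, and suppose that a subsequence converges in norm. We may assume that it has a permeability $A$. Since $h^\tau\|m_n\|_{H^\tau}$ is bounded, \eqref{weak} and Lemma \ref{lem:product} give
\[
\eps_n\|m_n\|_\cH^2=\langle\nu_n,m_n\rangle\to(Sv,Mv)=0 .
\]
By \eqref{coercive}, $\|w\|_n\to0$. Hence $Sv=0$, that is, $v=P_Av\in Z$.
\end{proof}

\begin{remark}
For $v\in\cH$, the $L_2$ error bound of \cite[Theorem 4.10]{LSW} is of order $\eps_n^{1/2}$. It has the optimal order $h^\tau$ exactly when $\theta<1$. So every smoothing parameter that achieves this order leads to divergence in norm for every continuous $v\notin Z$.
\end{remark}

\subsection{Convergence of the Predictive Mean on Lattices}
For a lattice $\Lambda\subseteq\R^d$, let $|\Lambda|$ be the volume of a fundamental cell, and let $\Lambda^*=\{\xi:\xi\cdot\ell\in2\pi\Z\text{ for all }\ell\in\Lambda\}$.

\begin{theorem}[Lattices]\label{thm:lattice}
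Let Assumptions \ref{ass:kernel} and \ref{ass:sites} hold with $X_n=\cD\cap h_n\Lambda$.
\begin{enumerate}
\item The whole sequence has the constant permeability
\[
A_\Lambda=(1-\theta)\,G_\Lambda+\theta|\Lambda|\,I,\qquad G_\Lambda=\sum_{\xi\in\Lambda^*\setminus\{0\}}\frac{\Pi(\xi)}{|\xi|^{2\tau}} .
\]
\item If $\theta=1$, then $\|m_n-P_Iv\|\to0$ for every $v\in C(\overline\cD)^d$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, it suffices to show $A=A_\Lambda$ for any subsequence with a permeability $A$. Let $g\in Z^\perp\cap C_c^\infty(\cD)^d$. We have $\widehat m_n=\eps^{-1}\varphi\Pi\widehat\nu_n$, and $\widehat\nu_n$ is periodic with respect to $\Lambda^*/h$. Poisson's summation formula gives
\[
|\Lambda|h^d\sum_jg(x_j)\cdot m_n(x_j)
=(1-\theta_n)\sum_{\xi\in\Lambda^*}\int h^{-2\tau}(\varphi\Pi)(\omega+\xi/h)\,\widehat\nu_n(\omega)\cdot\overline{\widehat g(\omega)}\,d\omega .
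\]
The term $\xi=0$ vanishes because $\Pi\widehat g=0$. For $\xi\ne0$, the matrix $h^{-2\tau}(\varphi\Pi)(\omega+\xi/h)$ converges to $|\xi|^{-2\tau}\Pi(\xi)$. By Peetre's inequality, it is bounded by $C\langle\omega\rangle^{2\tau}|\xi|^{-2\tau}$. Moreover, $\widehat\nu_n$ is uniformly bounded and converges pointwise to $\widehat{Sv}$. Since $2\tau>d$, the series converges absolutely, which justifies the summation formula. By dominated convergence, the right-hand side tends to $(1-\theta)(G_\Lambda Sv,g)$.

By \eqref{nodal}, the left-hand side tends to $(v,g)-\theta|\Lambda|(Sv,g)$. As $(v,g)=(v-Mv,g)=(ASv,g)$, we obtain $((A-A_\Lambda)z,g)=0$ for $z=Sv$, and by density for all $z\in Z^\perp$. Take $z=g=z_t$ from \eqref{osc} and let $t\to\infty$. This shows $(A-A_\Lambda)a\cdot a=0$ almost everywhere for each $a$, so $A=A_\Lambda$.

Now let $\theta=1$, and put $e=v-P_Iv=|\Lambda|Sv$. By \eqref{energy}, $\limsup\|w\|_n^2\le\|e\|^2/|\Lambda|$. For $u\in\cH$ and $f=v-u$, expanding the square therefore gives
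\[
\limsup\|w-f\|_n^2\le\|e-f\|^2/|\Lambda|=\|u-P_Iv\|^2/|\Lambda| .
\]
At the sites, $m_n-u=f-\theta_nw$. Also $h^\tau\|m_n\|_\cH\le C(1-\theta_n)^{1/2}\to0$. Hence \eqref{s1} yields $\limsup\|m_n-u\|\le C\|u-P_Iv\|$. Finally, let $u$ tend to $P_Iv$ in $L_2(\cD)^d$.
\end{proof}

For $\Lambda=s\Z^d$, symmetry gives
\begin{equation}\label{cubic}
A_\Lambda=\big((1-\theta)g_0s^{2\tau}+\theta s^d\big)I
\end{equation}
with a constant $g_0>0$. Thus square grids give the Helmholtz projection. However, halving the spacing in part of the domain divides the permeability of the interpolant there by $2^{2\tau}$. By Lemma \ref{lem:ident}, the limit operator is then no longer $P_I$.

\begin{remark}
Consider divergence-free interpolation in $d=2$ with $\Lambda=a\Z\times\Z$ and $a\ge1$. Then $G_\Lambda$ is diagonal, with $G_{22}\ge2(a/2\pi)^{2\tau}$ and
\[
G_{11}\le C\sum_{k\ne0}\sum_{j\in\Z}(j^2/a^2+k^2)^{-\tau}\le Ca .
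\]
The ratio $r=G_{22}/G_{11}$ therefore grows at least like $a^{2\tau-1}$. For $v(x)=x$ on the unit disc, the pressure in \eqref{darcy} is a multiple of $|x|^2-1$, and
\[
P_Iv=0,\qquad P_{A_\Lambda}v=\frac{r-1}{r+1}\,(x_1,-x_2)^\transpose .
\]
For $a=2$ and $\tau=5/2$, summing the series numerically gives $r\approx14.6$. This is the example from the introduction.
\end{remark}

\begin{remark}
A field can satisfy the differential constraint in $\cD$ and still lie outside $Z$. On the shell $1<|x|<2$ in $\R^3$, the field $v=x/|x|^3$ is divergence-free. Its extension by zero is a gradient, so $v\in Z^\perp$. Its divergence-free interpolants on cubic grids thus converge weakly to zero. The same happens with a rotation-free kernel for the field $(-x_2,x_1)^\transpose/|x|^2$ of a wire, on an annulus centered at the origin.

The shell is simply connected. In three dimensions, Theorems 3.18 and 4.5 of \cite{LSW} therefore need an additional hypothesis that excludes flux out of cavities. This obstruction to extension is classical, see \cite{KMPT}.
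\end{remark}

\subsection{The Set of All Limits}
We now prove the converse of Theorem \ref{thm:darcy}, using three facts about H-convergence of symmetric coefficients, see \cite{MT,Tartar09}.
\begin{enumerate}
\item[(H1)] Every $\sigma\in\cA$ is the H-limit of a sequence $a_kI$, where the scalar functions $a_k$ are uniformly bounded above and below by positive constants. This is the theorem of Marino and Spagnolo \cite{MS}.
\item[(H2)] For fixed bounds, H-convergence is metrizable and is implied by convergence almost everywhere.
\item[(H3)] Let $a_kI$ H-converge to $\sigma$ and let $e_k\wto e$ in $L_2$. If $\nabla\wedge e_k$ and $\div(a_ke_k)$ do not depend on $k$, then $a_ke_k\wto\sigma e$.
\end{enumerate}
The last fact is the div-curl lemma applied to both sides of $a_ke_k\cdot\nabla z_k=e_k\cdot a_k\nabla z_k$, where $z_k$ are the oscillating test functions of H-convergence.

\begin{theorem}[Every Permeability Occurs]\label{thm:all}
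Let $K$, $h_n$ and $\lambda_n$ be as in Assumptions \ref{ass:kernel} and \ref{ass:sites}. For every $A\in\cA$, there are sites $X_n$ that satisfy Assumption \ref{ass:sites} for some $\gamma$ and have permeability $A$.
\end{theorem}
\begin{proof}
First let $A=aI$, where $a$ is constant on each cube of a dyadic grid. On each cube, choose $s$ such that \eqref{cubic} equals $aI$. Keep those points of $\cD\cap h_ns\Z^d$ that lie in the cube at distance at least $h_n$ from its faces. Since $\cD$ satisfies a cone condition, the resulting sets satisfy Assumption \ref{ass:sites} for large $n$. The constant $\gamma$ depends on $a$ only through its upper and lower bounds. By Proposition \ref{prop:local} and Theorem \ref{thm:lattice}, every subsequential permeability is $aI$. Hence the whole sequence has permeability $aI$.

For general $A$, put $\sigma=A$ in the divergence-free case and $\sigma=A^{-1}$ in the rotation-free case. By (H1) and (H2), there are functions $a_k$ of the above kind, with uniform bounds, such that $a_kI$ H-converges to $\sigma$. Set $A_k=a_kI$ or $A_k=a_k^{-1}I$, respectively.

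Given $v$, the fields $u_k=P_{A_k}v$ and $g_k=A_k^{-1}(v-u_k)$ are bounded in $L_2$. Let $u\in Z$ and $g\in Z^\perp$ be their weak limits along a subsequence. Apply (H3) with $e_k=g_k$ in the divergence-free case and with $e_k=v-u_k$ in the rotation-free case. In both cases, we get $v-u=Ag$. Hence $u_k\wto P_Av$ and $g_k\wto A^{-1}(v-P_Av)$ along the whole sequence.

Finally, at stage $n$ use the sites constructed for $A_{k(n)}$. If $k(n)\to\infty$ slowly enough, then $\gamma$ stays fixed, and the first two limits of Theorem \ref{thm:darcy} hold for countable dense sets of fields and test functions. By \eqref{stable}, they hold for all of them. The third limit follows from the second.
\end{proof}

\subsection{Convergence of the Predictive Mean for Random Sites}
Our last result shows that statistical symmetry of the sites is enough to recover the Helmholtz projection.

\begin{theorem}[Jittered Grids]\label{thm:jitter}
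Let $\Xi=\{j+\zeta_j:j\in\Z^d\}$, where the $\zeta_j$ are independent and identically distributed in $[-r,r]^d$ with $r<1/2$. Suppose that their law is invariant under signed permutations of the coordinates. Let $K$, $h_n$ and $\lambda_n$ be as in Assumptions \ref{ass:kernel} and \ref{ass:sites}, and let $X_n=\cD\cap h_n\Xi$. Then, for all $v\in C(\overline\cD)^d$ and $g\in L_2(\cD)^d$,
\[
(m_n,g)\to(P_Iv,g)\qquad\text{in probability}.
\]
\end{theorem}
\begin{proof}
All realizations satisfy Assumption \ref{ass:sites} with the same $\gamma$. Fix an orthonormal basis of $L_2(\cD)^d$ whose span is the set of polynomial fields. Let $T_n$ be the array of the numbers $(m_n,g)$ and $\langle\nu_n,g\rangle$, where $v$ and $g$ run through this basis. By \eqref{stable}, $T_n$ lies in a fixed countable product of compact intervals. Every cluster point of such arrays consists of the matrices of $M$ and $S$ for some permeability $A$. Averages of $A$ are Borel functions of these matrices, since $Aw=(I-M)(S|Z^\perp)^{-1}w$ and the inverse is given by a Neumann series.

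Let $W=(-1,1)^d$. Consider all rational $t$ and $s>0$ with $t+s\overline W\subseteq\cD$, and all signed permutations $R$. For each triple, form the corresponding array for the auxiliary problem on $sW$ with sites
\[
sW\cap R(h_n\Xi-t_n),
\]
where $t_n\in h_n\Z^d$ tends to $t$. Its law does not depend on $t$ or $R$. For cubes $t+sW$ with disjoint closures, these arrays are independent once $n$ is large.

Every subsequence has a further subsequence along which all these countably many arrays, together with $T_n$, converge jointly in law. Each point in the support of the limit law is a cluster point of arrays of deterministic realizations. By Proposition \ref{prop:local}, the limit therefore describes a random permeability $A$ on $\cD$, and the auxiliary problems have permeabilities $RA(t+R^\transpose\cdot)R^\transpose$.

Let $A_{t,s}$ be the average of $A$ over $t+sW$. It follows that the law of $RA_{t,s}R^\transpose$ does not depend on $t$ or $R$, so that $\E A_{t,s}=\alpha(s)I$. It also follows that averages over cubes with disjoint closures are independent. Now divide a cube into $k^d$ equal cubes. Then $A_{t,s}$ is the mean of $k^d$ bounded random matrices, each independent of all but at most $3^d$ of them. Its variance is $O(k^{-d})$ for every $k$, and hence zero. The same subdivision shows $\alpha(s)=\alpha(s/k)$, so $\alpha$ is constant.

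Thus $A=\alpha I$ almost surely, and $P_A=P_I$ whatever the value of $\alpha$. This proves the claim for $v$ and $g$ in the basis. The general case follows from \eqref{stable} by density.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Allaire} G. Allaire, Homogenization of the Stokes flow in a connected porous medium, \emph{Asymptotic Anal.} 2 (1989), 203--222.

\bibitem{ALT} R. Arcang\'eli, M. C. L\'opez de Silanes and J. J. Torrens, An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing, \emph{Numer. Math.} 107 (2007), 181--211.

\bibitem{BK} A. Yu. Beliaev and S. M. Kozlov, Darcy equation for random porous media, \emph{Comm. Pure Appl. Math.} 49 (1996), 1--34.

\bibitem{Berlinghieri} R. Berlinghieri et al., Gaussian processes at the Helm(holtz): a more fluid model for ocean currents, arXiv:2302.10364, 2023.

\bibitem{Doumeche} N. Doum\`eche, Minimax rates for imperfect physics-informed regression, arXiv:2610.29532, 2026.

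\bibitem{Fuselier1} E. J. Fuselier, Sobolev-type approximation rates for divergence-free and curl-free RBF interpolants, \emph{Math. Comp.} 77 (2008), 1407--1423.

\bibitem{Fuselier2} E. J. Fuselier, Improved stability estimates and a characterization of the native space for matrix-valued RBFs, \emph{Adv. Comput. Math.} 29 (2008), 269--290.

\bibitem{FW} E. J. Fuselier and G. B. Wright, A radial basis function method for computing Helmholtz--Hodge decompositions, \emph{IMA J. Numer. Anal.} 37 (2017), 774--797.

\bibitem{Hasimoto} H. Hasimoto, On the periodic fundamental solutions of the Stokes equations and their application to viscous flow past a cubic array of spheres, \emph{J. Fluid Mech.} 5 (1959), 317--328.

\bibitem{KMPT} T. Kato, M. Mitrea, G. Ponce and M. Taylor, Extension and representation of divergence-free vector fields on bounded domains, \emph{Math. Res. Lett.} 7 (2000), 643--650.

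\bibitem{LSW} Q. T. Le Gia, I. H. Sloan and H. Wendland, Vector-valued Gaussian processes for approximating divergence- or rotation-free vector fields, arXiv preprint, November 2025.

\bibitem{MS} A. Marino and S. Spagnolo, Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}(x)D_j)$ con operatori $\sum D_j(\beta(x)D_j)$, \emph{Ann. Scuola Norm. Sup. Pisa} 23 (1969), 657--673.

\bibitem{MT} F. Murat and L. Tartar, H-convergence, in \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997, 21--43.

\bibitem{NW} F. J. Narcowich and J. D. Ward, Generalized Hermite interpolation via matrix-valued conditionally positive definite functions, \emph{Math. Comp.} 63 (1994), 661--687.

\bibitem{SC} I. Steinwart and A. Christmann, \emph{Support Vector Machines}, Springer, 2008.

\bibitem{SDL} Z. Sun, L. Dong and L. Ling, Error estimates for vector field interpolation based on generalized matrix-valued kernels, arXiv:2608.04313, 2026.

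\bibitem{Tartar80} L. Tartar, Incompressible fluid flow in a porous medium: convergence of the homogenization process, appendix to E. S\'anchez-Palencia, \emph{Non-Homogeneous Media and Vibration Theory}, Springer, 1980.

\bibitem{Tartar09} L. Tartar, \emph{The General Theory of Homogenization}, Springer, 2009.

\bibitem{Wahlstrom} N. Wahlstr\"om, M. Kok, T. B. Sch\"on and F. Gustafsson, Modeling magnetic fields using Gaussian processes, \emph{Proc. IEEE ICASSP}, 2013.

\bibitem{Wynne} G. Wynne, F.-X. Briol and M. Girolami, Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness, \emph{J. Mach. Learn. Res.} 22 (2021), paper 123.

\end{thebibliography}

\end{document}
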